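\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Anc}{\mathrm{Anc}}
\newcommand{\Desc}{\mathrm{Desc}}
\newcommand{\doo}{\mathrm{do}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\Probe}{\textnormal{\textsc{Probe}}}
\newcommand{\pparagraph}[1]{\medskip\noindent\textbf{#1}}

\title{Optimal Intervention Design for Causal Discovery with Latents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
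\maketitle

\begin{abstract}
We study the cost of learning a causal graph with $n$ observed variables and hidden confounders, in the two cost models of Addanki, Kasiviswanathan, McGregor and Musco (2020). In the linear cost model, they recover the ancestral relations within a factor $2$ of the optimal cost, provided the budget of interventions is large enough. We find an exactly optimal design in $O(n^2\log n)$ time, for all costs and every feasible budget. In the identity cost model, they recover the whole graph with $O(n\tau\log n+n\log n)$ interventions, where $\tau$ bounds the number of $p$-colliders of a pair of nodes. We show that the optimal worst-case number with their oracles is $\Theta(n\tau+n)$. If a distribution test may compare two interventions that differ in several variables, then $O(n+\tau^2\log n)$ interventions suffice, while $\Omega(n+\tau^2)$ are needed whatever tests are used. Both lower bounds hold for adaptive randomized algorithms.
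\end{abstract}

\section{Introduction}\label{sec:intro}

To predict what happens when a system is manipulated, one needs to know which of its variables cause which. In the framework of structural causal models~\cite{pearl} this knowledge is a directed acyclic graph, and \emph{causal discovery} is the task of learning it. Passive observation is generally not enough, especially when an association may be due to an unmeasured, or \emph{latent}, common cause. One therefore performs \emph{interventions}, in which some variables are set by the experimenter and the others are measured.

Experiments are expensive, and two ways of pricing them have been studied. In the \emph{linear cost model}, a variable is paid for each time it is set~\cite{kdv,lindgren}. In the \emph{identity cost model}, only the number of interventions counts~\cite{ksb}. Addanki, Kasiviswanathan, McGregor and Musco~\cite{akmm} gave algorithms for both models in the presence of latents, and left two questions. The first is whether the restrictions on their $(1+\epsilon)$-approximation for linear costs can be removed. The second is to determine the optimal cost in the identity model. We answer the first, and we answer the second for their parameterization and oracles.

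\pparagraph{Results.} Write $\GG$ for the causal graph including its latents, and $G$ for its restriction to the $n$ observed variables. Section~\ref{sec:prelim} gives the definitions. As far as we know, the bounds of~\cite{akmm} quoted below were the best available for these problems.

\pparagraph{Linear Cost Model.} The goal is to learn the ancestral relations of $G$ as cheaply as possible with at most $m$ interventions. In~\cite{akmm} there is a $2$-approximation for $m\ge 66\log n$, and a $(1+\epsilon)$-approximation under restrictions on $m$ and on the ratio between costs. We compute an \emph{exact} optimum in $O(n^2\log n)$ time, with no restriction on either (Theorem~\ref{thm:linear}). An exact algorithm was previously known for unit costs~\cite{hyttinen}.

\pparagraph{Identity Cost Model.} The goal is to learn all of $\GG$. If each pair of nodes has at most $\tau$ $p$-colliders (Definition~\ref{def:pcol}), the randomized algorithm of~\cite[Theorem 4.12]{akmm} uses $O(n\tau\log n+n\log n)$ interventions. The accompanying lower bound is $\Omega(n)$, for non-adaptive algorithms and $\tau$ of order $n$. We prove two pairs of bounds.
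\begin{itemize}
\item With the oracles of~\cite{akmm}, a deterministic algorithm that does not know $\tau$ recovers $\GG$ with $(2\tau+7)n$ interventions (Theorem~\ref{thm:peel}). For every $0\le\tau\le n-2$, any algorithm with these oracles needs $n(\tau+1)/12$ interventions (Theorem~\ref{thm:lb1}).
\item The product $n\tau$ arises because the distribution test of~\cite{akmm} compares interventions that differ in a single variable. Without that restriction, $O(n+\tau^2\log n)$ interventions suffice (Theorem~\ref{thm:share}). Even an algorithm that is handed the exact interventional distributions needs $\Omega(n+\tau^2)$ (Theorem~\ref{thm:lb2}).
\end{itemize}
For example, at $\tau=\sqrt{n/\log n}$ the bound falls from $O(n^{3/2}\sqrt{\log n})$ to the optimal $\Theta(n)$. For larger $\tau$, the second pair of bounds leaves a gap of at most a factor $O(\log n)$.

Our algorithms choose interventions in rounds. The first uses at most $\tau+4$ rounds, and a randomized variant achieves $O(n\tau+n)$ in four rounds when $\tau\le n/\log n$. The second uses three rounds when $\tau$ is known. The algorithm of~\cite{akmm} can be run in two, since its last batch depends on the parent sets found earlier.

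\subsection{Other Related Work}

Hyttinen, Eberhardt and Hoyer~\cite{hyttinen} connected intervention design with separating systems and the Kruskal--Katona theorem. The possible lists of set sizes in an antichain were characterized by Clements~\cite{clements} and by Daykin, Godfrey and Hilton~\cite{dgh}. Our algorithm for linear costs searches over their canonical antichains, and what we add is that the search needs only polynomially many states. Level-by-level dynamic programs are familiar from prefix coding~\cite{golin}. If only the edges of a given graph must be separated, the problem is NP-hard~\cite{lindgren}; approximations for that version appear in~\cite{amm}.

Kocaoglu, Shanmugam and Bareinboim~\cite{ksb} introduced the plan of learning $G$ first and then locating latents with independence and do-see tests. They use $O(d\log^2n+d^2\log n)$ interventions for maximum degree $d$. Xu and Zhang~\cite{xu} extend this plan to cyclic graphs. They prove lower bounds for directed edges and for latents between non-adjacent nodes, but not for latents between adjacent nodes, which are the source of both our lower bounds. Sample bounds for finding latents are given in~\cite{elahi}. Recent work also treats single-target interventions under selection bias~\cite{hou} and weaker faithfulness conditions without latents~\cite{mazaheri}.

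\section{Preliminaries}\label{sec:prelim}

\pparagraph{Notation.} The observable graph $G=(V,E)$ is acyclic, with $n=|V|\ge2$. As in~\cite{akmm,ksb}, each latent of $\GG$ has no parents and exactly two children, both observed, and it is identified with that pair. We write $u\lr v$ for such a latent and call $u,v$ \emph{spouses}. The sets $\Pa(v)$, $\Anc(v)$ and $\Desc(v)$ are the parents, ancestors and descendants of $v$ in $G$; none contains $v$. Paths do not repeat nodes, and ignore edge directions unless called directed. We write $\log$ for $\log_2$.

Every variable has a finite domain of size at least two. A \emph{parameterization} gives each variable a strictly positive conditional probability table given its parents in $\GG$. We may then view each $v\in V$ as a function of $\Pa(v)$ and of its \emph{exogenous inputs}, namely its latents and a private noise variable.

Intervening on $S\subseteq V$ gives access to $\Pr[\,\cdot\mid\doo(S=s)]$ for all values $s$ and counts as one intervention, following~\cite{akmm,amm}. We often name an intervention by its \emph{free set} $F=V\setminus S$ and write $\Pr_F$ for these distributions. Equalities between distributions are meant for all values of the variables involved. The following two oracles are those of~\cite{akmm}. A query may mention only interventions that have been performed.

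\begin{assumption}[CI-oracle]
Given $u,v,Z,S$, the oracle reports whether $u\indep v\mid Z,\doo(S)$.
\end{assumption}

If $u$ or $v$ lies in $S$, this statement is read by giving $S$ independent uniform values and conditioning on $(Z\cup S)\setminus\{u,v\}$.

\begin{assumption}[DT-oracle]
Given disjoint sets $\{v\},W,Z,S$ with $|W|=1$, the oracle reports whether
\begin{equation}\label{eq:dosee}
\Pr[v\mid W,Z,\doo(S)]=\Pr[v\mid Z,\doo(S\cup W)].
\end{equation}
\end{assumption}

\begin{assumption}[Faithfulness]\label{as:faith}
Let $\GG_S$ be $\GG$ with the edges into $S$ deleted.
\begin{enumerate}
\item[(a)] $u\indep v\mid Z,\doo(S)$ holds iff $(Z\cup S)\setminus\{u,v\}$ $d$-separates $u$ from $v$ in $\GG_S$.
\item[(b)] For $W$ of any size, \eqref{eq:dosee} holds iff $Z\cup S$ $d$-separates $v$ from $W$ in $\GG_S$ with the edges out of $W$ deleted.
\end{enumerate}
\end{assumption}

The ``if'' directions always hold, by the Markov property and Rule 2 of the do-calculus~\cite{pearl}. The converses exclude numerical coincidences. Part (a) is assumed in~\cite{akmm}, and coincidences of type (b) are excluded there for the tests that are run (proof of Lemma 4.10). Almost every parameterization satisfies both parts (Lemma~\ref{lem:generic}).

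\pparagraph{Intervention Cost Models.} In the linear model each node has a cost $c(v)>0$. A design $S_1,\dots,S_m$ costs $\sum_j\sum_{v\in S_j}c(v)$, and the budget $m$ is given. In the identity model the cost is the number of interventions.

\pparagraph{Causal Discovery Goals.} In the identity model we recover $\GG$. In the linear model we recover the ancestor relation of $G$ by CI-tests. A design does this for all graphs iff it is \emph{strongly separating}: for each ordered pair of distinct nodes, some $S_j$ contains the first and not the second (see~\cite{ksb} and~\cite[Lemma 3.1]{akmm}).

\section{Linear Cost Model}\label{sec:linear}

Give node $v$ the label $A_v=\{j:v\in S_j\}\subseteq[m]$. The design is strongly separating iff no node's label is contained in another's, that is, iff the labels form an \emph{antichain}. The problem of~\cite{akmm} is therefore
\begin{equation}\label{eq:obj}
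\min\ \sum_{v\in V}c(v)\,|A_v|\qquad\text{over antichains }(A_v)_{v\in V}\text{ in }2^{[m]}.
\end{equation}
By Sperner's theorem it is feasible iff $n\le\binom m{\lfloor m/2\rfloor}$. Proofs omitted from this section are in Appendix~\ref{app:linear}.

\pparagraph{Outline.} We hand out labels from the largest size to the smallest, serving cheap nodes first. At size $k$, a set is unavailable if it lies inside a label already used. For canonically chosen labels, the \emph{number} of unavailable sets is all we need to remember. In a general antichain this number can be far larger than $n$. In an optimal one it cannot.

\begin{lemma}\label{lem:width}
In an optimal solution of~\eqref{eq:obj}, for each $k\ge1$, at most $n$ sets of size $k$ are contained in some label. Hence every label has size at most $K=\min\{m,\,2\lfloor\log n\rfloor+1\}$.
\end{lemma}

\begin{proof}
Let $\mathcal D_k$ be the family of $k$-sets contained in some label, and suppose $|\mathcal D_k|>n$. Then some label has size greater than $k$. Replace all labels of size at least $k$ by distinct members of $\mathcal D_k$. No smaller label lies inside a member of $\mathcal D_k$, for it would then lie inside another original label. So we obtain an antichain of strictly smaller cost, a contradiction. Finally, a label of size $t$ has $\binom t{\lfloor t/2\rfloor}\ge2^{\lfloor t/2\rfloor}$ subsets of size $\lfloor t/2\rfloor$, which forces $2^{\lfloor t/2\rfloor}\le n$.
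\end{proof}

Order the $k$-sets of positive integers colexicographically, so that $A$ precedes $B$ if $\max(A\triangle B)\in B$. Let $I_k(f)$ be the family of the first $f$ of them. The $k$-subsets of $[m]$ are exactly $I_k\big(\binom mk\big)$. The \emph{shadow} of a family of $k$-sets consists of the $(k-1)$-subsets of its members. Let $\partial_k(f)$ be the size of the shadow of $I_k(f)$.

\begin{algorithm}[h]
\caption{\textsc{OptSSMatrix}$(V,c,m)$}
\begin{algorithmic}[1]
\State Sort the nodes so that $c(v_1)\le\dots\le c(v_n)$.
\State Create states $(k,f,s)$ for $1\le k\le K$, $\ 0\le f\le\min\{n,\binom mk\}$, $\ 0\le s\le n$.
\State Between existing states, add \emph{assignment} arcs $(k,f,s)\to(k,f+1,s+1)$ of length $k\,c(v_{s+1})$.
\State Between existing states, add \emph{descent} arcs $(k,f,s)\to(k-1,\partial_k(f),s)$ of length $0$.
\State Find a shortest path from $(K,0,0)$ to the states with $s=n$.
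\State For each assignment arc on it, with tail $(k,f,s)$, give $v_{s+1}$ the $(f+1)$st $k$-set as its label.
\State \Return $S_j=\{v:j\in A_v\}$ for $j\in[m]$, omitting empty sets.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:linear}
For all positive costs and every feasible $m$, \textnormal{\textsc{OptSSMatrix}} returns a minimum-cost strongly separating system with at most $m$ sets. It uses $O(n^2\log n)$ arithmetic operations and comparisons.
\end{theorem}

\section{Identity Cost Model}\label{sec:identity}

We now minimize the number of interventions needed to learn $\GG$. Proofs omitted from this section are in Appendix~\ref{app:identity}.

\pparagraph{Colliders.} An interior node of a path is a \emph{collider} if both of its path edges point into it. A path is \emph{open} given $Z$ if no interior non-collider is in $Z$ and every collider is in $Z$ or has a descendant in $Z$. Two nodes are \emph{$d$-separated} by $Z$ if no path between them is open.

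\begin{definition}[\cite{akmm}]\label{def:pcol}
A node $w\in V$ is a \emph{$p$-collider} for distinct $u,v\in V$ if $w\in\Anc(u)\cup\Anc(v)$ and $w$ is a collider on some path of $\GG$ between $u$ and $v$. Let $P_{uv}$ be the set of these nodes. The graph $\GG$ is \emph{$\tau$-causal} if $|P_{uv}|\le\tau$ for all pairs.
\end{definition}

Deleting a latent from a $\tau$-causal graph leaves it $\tau$-causal.

\pparagraph{Outline of our Approach.} After learning $G$, we use two interventions per node to discover a whole layer of its spouses, and show that there are at most $\tau+2$ layers. To go below $n\tau$, different nodes must share interventions. The obstacle is that a node can have very many spouses among its ancestors, even when $\tau=0$. We show that this obstacle disappears once at most $2n$ pairs are set aside, and that these pairs can be found cheaply.

\subsection{Recovering the Observable Graph}\label{sec:obs}

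Perform the $n$ interventions with free sets $\{v\}$. When only $v$ is free, the only possible edge at another observed node $u$ is $u\to v$. Hence $u$ and $v$ are dependent iff $u\in\Pa(v)$, which determines $G$. This can use more interventions than the $O(\tau\log n+\log n)$ procedure of~\cite{akmm}, but it is within our budget and we reuse these interventions below. From now on we fix a topological order of $G$.

\subsection{Detecting the Latents}\label{sec:peel}

Let $W$ be a set containing neither $u$ nor any ancestor of $u$. For $v\in W$, let $Z_v$ be the set of other nodes that have a directed path to $v$ inside $W$. The procedure $\Probe(u,W)$ performs the two interventions with free sets $W\cup\{u\}$ and $W$. Using the DT-oracle, it \emph{flags} each $v\in W$ with
\[
\Pr\nolimits_{W\cup\{u\}}[v\mid u,Z_v]\ne\Pr\nolimits_W[v\mid Z_v].
\]

\begin{lemma}\label{lem:probe}
Every spouse of $u$ in $W$ is flagged. If $v$ is flagged, then $Z_v\cup\{v\}$ contains a spouse of $u$. In particular, a flagged node with no flagged ancestor is a spouse of $u$.
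\end{lemma}

\begin{algorithm}[h]
\caption{\textsc{PeelLatents}$(G)$}
\begin{algorithmic}[1]
\For{each $u\in V$, in parallel}
\State $W\gets$ the nodes after $u$ in the topological order
\While{$W\ne\emptyset$}
\State $Y\gets$ the nodes flagged by $\Probe(u,W)$
\State $M\gets$ the nodes of $Y$ that have no ancestor in $Y$
\State Record $u\lr v$ for each $v\in M$, and set $W\gets Y\setminus M$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:peel}
With the CI- and DT-oracles, every $\tau$-causal graph can be recovered deterministically using at most $(2\tau+7)n$ interventions in at most $\tau+4$ rounds. The algorithm does not need to know $\tau$.
\end{theorem}

\begin{proof}
Recover $G$ and run \textsc{PeelLatents}. Fix $u$. By Lemma~\ref{lem:probe}, every recorded latent is present, and $W$ always contains all unrecorded spouses that come after $u$. As $W$ shrinks in each iteration, the output is correct.

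Let $M_1,\dots,M_s$ be the successive nonempty values of $M$. A node of $M_{t+1}$ was flagged in iteration $t$ but was not in $M_t$, so it has an ancestor in $M_t$. Hence $u$ has spouses $w_1,\dots,w_s$, all after $u$, each an ancestor of the next. For $1<t<s$, take a directed path from $w_1$ to $w_t$ and extend it to
\[
w_1\to\cdots\to w_t\lr u\lr w_s .
\]
No node repeats, because $u$ precedes $w_1$ and $w_s$ follows $w_t$. The node $w_t$ is a collider on this path and an ancestor of $w_s$, so $w_t\in P_{w_1w_s}$. Thus $s\le\tau+2$. At most one further iteration flags nothing, so the total is at most $n+2(\tau+3)n$ interventions.
\end{proof}

\subsection{Sharing Interventions between Nodes}\label{sec:share}

The DT-oracle is a test of equality between two distributions. The same test can be applied to interventions that differ in many variables, and such comparisons already occur in~\cite{ksb}. We need only the following form.

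\begin{assumption}[Set-DT-oracle]
Given performed free sets $F$ and $\{v\}$ with $v\in F$, the oracle reports whether $\Pr_F[v\mid F\cap\Anc(v)]=\Pr_{\{v\}}[v]$. If so, we say that $v$ is \emph{clean} in $F$.
\end{assumption}

The next lemma supplies certificates that a latent is absent. Part (a) is essentially from~\cite{akmm}.

\begin{lemma}\label{lem:cert}
\begin{enumerate}
\item[(a)] Let $u,v\in F$ be non-adjacent in $G$, and let $A_{uv}=(\Anc(u)\cup\Anc(v))\setminus\{u,v\}$. If $u,v$ are spouses, they are dependent given $A_{uv}$ under $\Pr_F$. If they are not spouses and $F\cap P_{uv}=\emptyset$, they are independent given $A_{uv}$ under $\Pr_F$.
\item[(b)] A node $v\in F$ is clean in $F$ iff it has no spouse in $F\cap\Anc(v)$.
\end{enumerate}
\end{lemma}

Let $H$ be the undirected graph on $V$ that joins two nodes if they share an edge or a latent. Part (a) lets us learn $H$ from random free sets, since latents between adjacent nodes do not affect $H$. Choose a root in each component of $H$. In the following definitions, $r$ is the root of the component containing $u$.
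\begin{itemize}
\item $C_u$ is the set of nodes reachable from $r$ in $H-u$, with $C_r=\emptyset$.
\item $b_u$ is the topologically first spouse of $u$ in $\Desc(u)\cap C_u$, if there is one.
\item $D_u$ is the set of nodes, endpoints included, that lie on every path from $r$ to $b_u$ in $H-u$.
\item Fix one such path. Among the nodes of $D_u$ that are both descendants and $H$-neighbors of $u$, let $X_u$ consist of the first two along this path, or all of them if there are fewer.
\end{itemize}
If $b_u$ does not exist, set $D_u=X_u=\emptyset$. By Lemma~\ref{lem:probe}, $b_u$ is the first node flagged by $\Probe(u,\Desc(u)\cap C_u)$. Everything else is computed from $G$ and $H$.

Call a pair $(u,v)$ \emph{exceptional} if $u$ is an ancestor and an $H$-neighbor of $v$, and either $v\notin C_u$ or $v\in D_u\setminus X_u$.

\begin{lemma}\label{lem:structure}
For each $v\in V$:
\begin{enumerate}
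\item[(a)] at most two pairs $(u,v)$ are exceptional;
\item[(b)] at most $\tau+2$ spouses $u\in\Anc(v)$ of $v$ satisfy $v\notin X_u$.
\end{enumerate}
\end{lemma}

This suggests sampling a random set and then deleting each $u$ for which a member of $X_u$ was sampled. Only $\tau+2$ nodes can then prevent a surviving node from being clean. Sampling followed by deletion is a standard way to cover non-edges by independent sets~\cite{alon}.

Put $p=1/(\tau+7)$ and $N=\lceil4e(\tau+7)^2\ln n\rceil$. A \emph{random set} contains each node independently with probability $p$.

\begin{algorithm}[h]
\caption{\textsc{ShareLatents}$(V,\tau)$}
\begin{algorithmic}[1]
\Statex \emph{Round 1}
\State Perform the free sets $\{v\}$ for $v\in V$, and $N$ random free sets. Recover $G$.
\State For non-adjacent $u,v$, record $u\lr v$ unless some performed $F\ni u,v$ has $u\indep v\mid A_{uv}$.
\Statex \emph{Round 2}
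\State Form $H$. For each $u$, run $\Probe(u,\Desc(u)\cap C_u)$ and compute $X_u$.
\Statex \emph{Round 3}
\State Perform the free sets $\{u,v\}$ for all $u\in V$ and $v\in X_u$.
\State For each of $N$ new random sets $R$, perform the free set $\{u\in R:X_u\cap R=\emptyset\}$.
\State For each edge $u\to v$, record $u\lr v$ unless $v$ is clean in some performed $F\ni u,v$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:share}
With the CI-, DT- and Set-DT-oracles, \textnormal{\textsc{ShareLatents}} recovers any $\tau$-causal graph with probability at least $1-1/n^2$. It uses three rounds and at most $5n+2N=O(n+\tau^2\log n)$ interventions. If $\tau$ is unknown, the same success probability and asymptotic bound are achieved in $O(\log n)$ rounds.
\end{theorem}

The same structure reduces the number of rounds when only the original oracles are available.

\begin{proposition}\label{prop:four}
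Given $\tau$ and the CI- and DT-oracles, any $\tau$-causal graph can be recovered with probability at least $1-1/n^2$ using four rounds and at most $(\tau+9)n+N$ interventions.
\end{proposition}

\subsection{Lower Bounds}

Fix $0\le\tau\le n-2$. A \emph{learner} is an algorithm, possibly adaptive and randomized, that outputs the correct graph with probability at least $2/3$ on every faithful parameterization of every $\tau$-causal graph with $n$ observed nodes. It may know $\tau$, and it may even be told $G$.

\begin{theorem}\label{thm:lb1}
Every learner that uses only the CI- and DT-oracles performs at least $n(\tau+1)/12$ interventions in expectation on some input.
\end{theorem}

\begin{theorem}\label{thm:lb2}
Suppose that intervening on $S$ reveals the exact joint distribution of the observed variables under $\doo(S=s)$ for every $s$. Every learner still performs at least $\frac13\max\{n-1,\binom{\tau+2}2\}$ interventions in expectation on some input with binary observed variables.
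\end{theorem}

\pparagraph{Putting it all Together.} With the oracles of~\cite{akmm}, the worst-case number of interventions for $\tau$-causal graphs is $\Theta(n\tau+n)$, by Theorems~\ref{thm:peel} and~\ref{thm:lb1}. With unrestricted tests it lies between $\Omega(n+\tau^2)$ and $O(n+\min\{n\tau,\tau^2\log n\})$. These last bounds match when $\tau=O(\sqrt{n/\log n})$ and when $\tau=\Omega(n)$.

\section{Comparison with Degree Bounds}

Bounds in terms of $\tau$ and in terms of the maximum degree $d$ remain incomparable, and the algorithm of~\cite{ksb} is preferable when $d$ is small. However, the range that favors $p$-colliders is now larger. The bound of~\cite{akmm} falls below $d^2\log n$ when $d\gg\sqrt{n(\tau+1)}$. The bound of Theorem~\ref{thm:share} does so as soon as $d\gg\max\{\tau,\sqrt{n/\log n}\}$.

The hard graphs of Theorem~\ref{thm:lb1} have degree $O(\tau+1)$. This does not conflict with~\cite{ksb}, whose tests compare interventions that differ in many variables.

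\section{Concluding Remarks}

Ancestral graph recovery under linear costs can be optimized exactly in polynomial time. For full recovery, the optimal number of interventions depends on which distributions may be compared. We have not determined whether the factor $\log n$ in $O(n+\tau^2\log n)$ is necessary, or whether our bounds can be attained in one or two rounds. Like~\cite{akmm}, we count intervention sets and treat the tests as exact. Our interventions are large, and we make no claim about the number of samples the tests require.

\appendix

\section{Missing Details from Section~\ref{sec:linear}}\label{app:linear}

\begin{theorem}[Kruskal--Katona~\cite{kruskal,katona}]
The shadow of $I_k(f)$ is $I_{k-1}(\partial_k(f))$. Every family of $f$ sets of size $k$ has a shadow of size at least $\partial_k(f)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
\emph{Every path gives a feasible solution.} We claim that on reaching $(k,f,s)$, the $s$ labels assigned so far form an antichain in $2^{[m]}$, all have size at least $k$, and their $k$-subsets are exactly $I_k(f)$. This is true at $(K,0,0)$. A descent arc preserves it, by the first part of the Kruskal--Katona theorem.

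An assignment arc adds the $(f+1)$st $k$-set, which lies in $[m]$ because $f+1\le\binom mk$. This set is outside $I_k(f)$, so no earlier label contains it. Earlier labels have size at least $k$, so it contains none of them either. This proves the claim. A path ending with $s=n$ thus gives a feasible solution whose cost is the length of the path.

\emph{Some path has optimal length.} Take an optimal antichain. By permuting its labels, we may assume $|A_{v_1}|\ge\dots\ge|A_{v_n}|$. Let $a_k$ be the number of labels of size $k$, and let $d_k=|\mathcal D_k|$ as in Lemma~\ref{lem:width}. That lemma gives $d_k\le\min\{n,\binom mk\}$ and $d_K=a_K$. The shadow of $\mathcal D_{k+1}$ lies in $\mathcal D_k$ and contains no label. Hence
\[
d_k\ge a_k+\partial_{k+1}(d_{k+1})\qquad(1\le k<K).
\]
Set $f_K=a_K$ and $f_k=a_k+\partial_{k+1}(f_{k+1})$. Since $\partial_{k+1}$ is nondecreasing, downward induction gives $f_k\le d_k$.

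Now take $a_k$ assignment arcs at level $k$, for $k=K,\dots,1$, with descents in between. At level $k$ the second coordinate never exceeds $f_k$, so all the states visited exist. The length of this path is the optimal cost.

\emph{Running time.} The state graph is acyclic, with $O(n^2K)$ states and at most two arcs out of each. A shortest path is therefore found in $O(n^2\log n)$ operations. The required values of $\partial_k$ are computed in $n\log^{O(1)}n$ time, by listing the first $n$ sets of each size $k\le K$ together with their $(k-1)$-subsets.
\end{proof}

\section{Missing Details from Section~\ref{sec:identity}}\label{app:identity}

\subsection{The Tests}

\begin{lemma}\label{lem:generic}
For any $\GG$ and any choice of domains, the parameterizations that violate Assumption~\ref{as:faith} have Lebesgue measure zero.
\end{lemma}

\begin{proof}
We use Meek's theorem~\cite{meek}: for a directed acyclic graph with finite domains, almost every parameterization has only the conditional independences implied by $d$-separation.

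After clearing denominators, each of the finitely many independences and equalities in the assumption is a system of polynomial equations in the parameters. It suffices to show that each one fails for some parameterization whenever its graphical condition fails.

Apply Meek's theorem to the edge-deleted graph named in the condition. View the resulting parameterization as one of $\GG$ in which the deleted edges have no effect. Intervening on $S$ is then the same as conditioning on $S$, which settles (a). In (b), intervening on $W$ also has no effect on the other variables. So \eqref{eq:dosee} becomes $v\indep W\mid Z\cup S$, which fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
If $v\in W$ is a spouse of $u$, the path $u\lr v$ is open in the graph of Assumption~\ref{as:faith}(b). So $v$ is flagged.

Suppose instead that $Z_v\cup\{v\}$ contains no spouse of $u$, and fix the values of $S=V\setminus(W\cup\{u\})$. As $\Pa(u)\subseteq S$, the value of $u$ depends only on its own exogenous inputs. Every parent of a node of $Z_v\cup\{v\}$ lies in $Z_v\cup S\cup\{u\}$. So these nodes are functions of the value of $u$ and of their own exogenous inputs, which are independent of those of $u$. Their joint law is therefore the same whether we condition on $u$ or set it, and $v$ is not flagged.

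For the last statement, any spouse in $Z_v$ would be a flagged ancestor of $v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
(a) A latent $u\lr v$ is an open path. Suppose there is none, and that $F\cap P_{uv}=\emptyset$. Let $S=V\setminus F$ and consider a path between $u$ and $v$ in $\GG_S$ that is open given $A_{uv}\cup S$.

Nodes of $S$ have no incoming edges and are conditioned on, so none is on the path. None is a descendant of a collider either, so every collider lies in $A_{uv}$. An interior observed non-collider would be an ancestor of a collider or of an endpoint. It would thus lie in $A_{uv}$ and block the path. So every interior observed node belongs to $F\cap P_{uv}=\emptyset$. The path is then a single edge or latent, and neither exists.

(b) Put $W=F\cap\Anc(v)$. If $W$ contains no spouse of $v$, then $W$ is determined by the intervened values and by exogenous inputs independent of those of $v$. All parents of $v$ are in $W$ or are intervened on. Conditioning on $W$ thus gives $v$ the same law as setting its parents, so $v$ is clean.

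If $W$ contains a spouse of $v$, then \eqref{eq:dosee} fails for $Z=\emptyset$ and $S=V\setminus F$, by Assumption~\ref{as:faith}(b). Its right side is $\Pr_{\{v\}}[v]$, so $v$ is not clean.
\end{proof}

\subsection{Sharing Interventions}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
(a) Let $\pi$ be a shortest path in $H$ from the root $r$ to $v$. It contains at most one neighbor of $v$. So it suffices to show that at most one exceptional pair $(u,v)$ has $u\notin\pi$.

For such a pair, $\pi$ shows that $v\in C_u$, and hence $v\in D_u\setminus X_u$. Thus $X_u$ has two nodes, both before $v$ on the fixed path from $r$ to $b_u$. Each of them lies on every path from $r$ to $v$ in $H-u$. Otherwise we could reach $v$ avoiding it and continue along the fixed path to $b_u$, contradicting its membership in $D_u$. In particular both lie on $\pi$. Call them $x_u,y_u$, in the order in which $\pi$ visits them.

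Suppose that $u\ne u'$ both give such pairs, with $y_u$ no later than $y_{u'}$ on $\pi$. Follow $\pi$ from $r$ to $x_u$, then step to $u$, and then to $v$. This path avoids both $u'$ and $y_{u'}$. That contradicts the previous paragraph applied to $u'$.

(b) Let $u\in\Anc(v)$ be a spouse of $v$ such that $v\notin X_u$ and $(u,v)$ is not exceptional. Then $v\in C_u$, so $b_u$ exists, and $v\notin D_u$. Hence some path of $H$ from $r$ to $b_u$ avoids both $u$ and $v$. Replace each of its edges by a corresponding edge or latent of $\GG$, and append $b_u\lr u\lr v$. This gives a path from $r$ to $v$ on which $u$ is a collider, so $u\in P_{rv}$. There are at most $\tau$ such nodes $u$, and part (a) accounts for at most two more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
The three rounds use at most $n+N$, $2n$ and $2n+N$ interventions. By Lemma~\ref{lem:cert}, every true latent is recorded, whatever the random choices and whatever value of $\tau$ is supplied. It remains to bound the probability of recording a false one.

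A random set contains two specified nodes and avoids at most $\tau+6$ other specified nodes with probability at least
\[
p^2(1-p)^{\tau+6}\ge\frac1{e(\tau+7)^2}.
\]
The probability that none of $N$ random sets does so is at most $n^{-4}$.

Take a non-adjacent pair $u,v$ with no latent, and let the avoided set be $P_{uv}$. By Lemma~\ref{lem:cert}(a), this pair is recorded with probability at most $n^{-4}$.

Now condition on Round 1 being correct, so that $H$ and the sets $X_u$ are correct. Take an edge $u\to v$ with no latent. If $v\in X_u$, then $\{u,v\}$ is performed and $v$ is clean in it. Otherwise let
\[
B=X_u\cup X_v\cup\{w\in\Anc(v):w\lr v,\ v\notin X_w\}.
\]
By Lemma~\ref{lem:structure}(b), $|B|\le\tau+6$. Also $u,v\notin B$, because $X_w\subseteq\Desc(w)$ for all $w$, $v\notin X_u$, and $u$ is not a spouse of $v$.

Except with probability $n^{-4}$, some set $R$ of Round 3 contains $u,v$ and avoids $B$. Its free set $F$ contains $u$ and $v$, since $R$ avoids $X_u$ and $X_v$. Let $w\in\Anc(v)$ be a spouse of $v$. Either $w\in B$, and so $w\notin R$, or $v\in X_w\cap R$. In both cases $w\notin F$. So $v$ is clean in $F$ and the pair is not recorded. A union bound over all pairs gives failure probability at most $n^{-2}$.

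\emph{Unknown $\tau$.} We use doubling, as in~\cite{akmm}. Let $\tau$ be the least valid parameter. Run the algorithm with guesses $t=t_0,2t_0,4t_0,\dots$, where $t_0=\lceil\sqrt{n/\ln n}\rceil$, and stop when the output is $t$-causal. The output is always $\GG$ with possibly some extra latents, so we never stop while $t<\tau$. At the first guess $t\ge\tau$, the output is $\GG$ with probability at least $1-n^{-2}$, and we then stop. Since $t\ge t_0$, each guess costs $O(t^2\log n)$ interventions. The sum is geometric and is $O(n+\tau^2\log n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Run the first two rounds of \textsc{ShareLatents}, which do not use the Set-DT-oracle. They are correct with probability at least $1-n^{-2}$, and we assume that they are. (Abort if the stated budget would be exceeded.)

In Round 3, run $\Probe(u,W_u)$ for each $u$, where $W_u=(\Desc(u)\cap C_u)\setminus D_u$. An edge $u\to v$ with $v\in W_u$ unflagged has no latent. In Round 4, decide each remaining edge by $\Probe(u,\{v\})$. This costs one new intervention per edge, as $\{v\}$ has already been performed.

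An edge $u\to v$ with $v\notin W_u$ is exceptional or has $v\in X_u$. By Lemma~\ref{lem:structure}(a) there are at most $4n$ such edges.

Suppose next that $v\in W_u$ is flagged. By Lemma~\ref{lem:probe}, some spouse $a$ of $u$ has a directed path to $v$ inside $W_u$, possibly of length zero. Then $b_u$ exists. Since $r,b_u\in D_u$, we have $a\ne b_u$ and $v\ne r$. No single node meets all paths of $H-u$ between $\{a,b_u\}$ and $\{r,v\}$: it would have to lie in $D_u$, which the directed path avoids. By Menger's theorem, two disjoint paths link these sets. Joining them by $a\lr u\lr b_u$ shows that $u\in P_{rv}$.

Each $v$ is therefore flagged for at most $\tau$ nodes $u$. The total is at most $(n+N)+2n+2n+(4+\tau)n$.
\end{proof}

\subsection{Lower Bounds}

Both proofs compare a graph $\GG$ with the graphs $\GG-\ell$ obtained by deleting one latent $\ell$. In each we define when the interventions performed so far \emph{expose} $\ell$, and verify two properties.
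\begin{enumerate}
\item[(P1)] Until $\ell$ is exposed, the learner's view has the same distribution under $\GG$ and under $\GG-\ell$.
\item[(P2)] Any $q$ interventions expose at most $q$ latents.
\end{enumerate}
By (P1), the probability of outputting $\GG$ without exposing $\ell$ is the same in both cases. It is at most $1/3$, because that output is wrong for $\GG-\ell$. So under $\GG$ each latent is exposed with probability at least $1/3$. By (P2), the expected number of interventions is at least one third of the number of latents of $\GG$.

A \emph{clique} will mean $t=\tau+2$ ordered nodes, with an edge from each node to every later one and a latent on every pair. A disjoint union of cliques and isolated nodes is $\tau$-causal.

\begin{proof}[Proof of Theorem~\ref{thm:lb1}]
Let $\GG$ consist of $\lfloor n/t\rfloor$ cliques, with the remaining nodes isolated. It has $\lfloor n/t\rfloor\binom t2\ge n(\tau+1)/4$ latents. Choose faithful parameterizations of $\GG$ and of each $\GG-\ell$, using Lemma~\ref{lem:generic}.

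Let $\ell$ join $a$ and $b$ in a clique $Q$, with $a$ before $b$. Say that $\ell$ is exposed if free sets $F$ and $F\setminus\{a\}$ have both been performed, where $a,b$ are the first two nodes of $F\cap Q$.

\emph{Proof of (P1).} Deleting $\ell$ can affect only queries about two nodes of $Q$. Consider a CI-query about $u,v\in Q$, with $u$ before $v$. If $v$ is free, the edge $u\to v$ is open in both graphs. If $v$ is intervened on, every path from $v$ to $u$ starts with an outgoing edge and reaches a collider that descends from $v$. Such a path can be open only if $Z$ contains a free node $z\in Q$ after $v$. In that case $u\to z\leftarrow v$ is open. So the answer does not depend on $\ell$.

Consider a DT-query with $W=\{u\}$ and target $v$, both in $Q$. It uses free sets $F$ and $F\setminus\{u\}$, where $u,v\in F$. Under $\GG$ the answer is ``different'', because $u\lr v$. Under $\GG-\ell$ it is the same unless $\{u,v\}=\{a,b\}$. If $(u,v)=(b,a)$, the edge $a\to b$ is still open. If $(u,v)=(a,b)$, suppose that some $w\in F\cap Q$ other than $a$ precedes $b$. Then $a\lr w\to b$ is open when $w\notin Z$, and $a\lr w\lr b$ is open when $w\in Z$. So the answers can differ only if $\ell$ is exposed.

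\emph{Proof of (P2).} Form a graph on the performed free sets by choosing one exposing pair $\{F,F\setminus\{a\}\}$ as an edge for each exposed latent. A pair determines its latent, so these edges are distinct. We show that they form a forest.

Suppose there is a cycle, and let $Q$ be the clique of one of its latents. Map each free set $F$ to $F\cap Q$. Edges belonging to other cliques collapse to points. An edge belonging to $Q$ maps to an edge of the tree on $2^Q$ that joins each nonempty $T$ to $T\setminus\{\min T\}$. Distinct latents of $Q$ map to distinct tree edges, since the latent is given by the first two nodes of $T$. We obtain a nonempty closed walk in a tree with no repeated edge, which is impossible.
\end{proof}

For Theorem~\ref{thm:lb2} we must match entire distributions while remaining faithful. Consider a causal graph in which $\Anc(v)=\Pa(v)$ for every $v$, and let the observed variables take values $\pm1$. A \emph{trace} with \emph{top} $v$ is a set $T$ with $v\in T\subseteq\Pa(v)\cup\{v\}$. Its \emph{table} is the function
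\[
h_T(x)=\mathbb E\big[v\mid T\setminus\{v\},\ \doo(V\setminus T)\big],\qquad x\in\{\pm1\}^{\Pa(v)},
\]
where $x$ gives the observed or assigned values of the parents of $v$. A \emph{cluster} is a trace that is connected by the latents between its own nodes; singletons are clusters.

The next lemma says that the tables of clusters can be prescribed freely near zero. Clusters are a form of the c-components of~\cite{tian}, and products of signs along a tree are in the spirit of the parity constructions of~\cite{shpitser}.

\begin{lemma}\label{lem:realize}
For such a graph there are finite latent domains and $\epsilon>0$ with the following property. Almost every choice of cluster tables with entries in $[-\epsilon,\epsilon]$ is realized by a faithful parameterization.
\end{lemma}

\begin{proof}
For each cluster $C$, fix a spanning tree of latents, and let each latent of the tree carry a new independent uniform sign. The value of a latent is the vector of all its signs. For $u\in C$, let $\sigma_{C,u}$ be the product of the signs of $C$ on the tree edges at $u$. For $A\subseteq C$, the expectation of $\prod_{u\in A}\sigma_{C,u}$ is $1$ if $A$ is empty or equals $C$. Otherwise it is $0$, since some tree edge leaves $A$.

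Put $\delta=2^{-n}$. For each cluster $C$ with top $v$, take a function $g_C:\{\pm1\}^{\Pa(v)}\to(-\delta,\delta)$. Given its parents and latents, let $u$ have mean
\[
\mu_u=\sum_{C\text{ with top }u}g_C(x)\,\sigma_{C,u}\;+\sum_{C\ni u\text{ with another top}}\delta\,\sigma_{C,u}.
\]
Then $|\mu_u|\le1/2$, so this defines a strictly positive parameterization $\theta(g)$.

For a trace $T$, we have $\Pr_T[x_T]=2^{-|T|}\,\mathbb E\prod_{u\in T}(1+x_u\mu_u)$, with the expectation taken over the latents. When the product is expanded, each $u$ selects either $1$ or a cluster containing $u$. A term has nonzero expectation only if every selected cluster is selected by all of its nodes. Each such cluster contributes one factor $g_C$. Thus
\[
\Pr\nolimits_T[x_T]=2^{-|T|}\Big(1+\sum_{C\subseteq T}\delta^{|C|-1}g_C(x)\prod_{u\in C}x_u+O(\|g\|^2)\Big),
\]
where the sum is over clusters. If $T$ has top $v$, none of these $g_C$ depends on $x_v$. Therefore
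\[
h_T(x)=\sum_{C:\ v\in C\subseteq T}\delta^{|C|-1}g_C(x)\prod_{u\in C\setminus\{v\}}x_u+O(\|g\|^2).
\]
Order the clusters by size. The map from $g$ to the cluster tables sends $0$ to $0$, and its Jacobian there is triangular with nonzero diagonal.

It follows that the smooth map from \emph{all} parameterizations with these domains to the cluster tables is a submersion at $\theta(0)$. In suitable local coordinates it is the projection of a product of open boxes onto the first factor, which is a neighborhood of $0$. The unfaithful parameterizations form a null set by Lemma~\ref{lem:generic}, and they still do in these coordinates. By Fubini's theorem, almost every fiber contains a faithful one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb2}]
We use two choices of $\GG$. The first is a single clique together with isolated nodes, and has $\binom{\tau+2}2$ latents. The second is a star, with an edge $a\to y$ and a latent $a\lr y$ for each of $n-1$ leaves $a$. The star is $0$-causal, because $y$ is the only observed node that can be interior to a path, and $y$ has no descendants.

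In both graphs, and in each $\GG-\ell$, ancestors are parents. Different components are independent, and the leaves of the star are mutually independent. So the chain rule gives
\[
\Pr\nolimits_F[x_F]=\prod_{v\in F}\frac{1+x_v\,h_{T(F,v)}(x)}2,\qquad T(F,v)=F\cap(\Pa(v)\cup\{v\}).
\]
We may therefore assume that performing $F$ reveals the tables of the traces $T(F,v)$ for $v\in F$.

In $\GG$, every trace is a cluster. Let $\ell$ be the latent on an edge $a\to b$. In the clique, the only trace that is not a cluster of $\GG-\ell$ is $\{a,b\}$. In the star, these traces are those containing both $a$ and $b=y$. In either case, for such a trace $T$, the set $T\setminus\{a\}$ is a cluster of $\GG-\ell$ that contains no ancestor or spouse of $a$. Lemma~\ref{lem:probe}, applied to $\Probe(a,T\setminus\{a\})$, gives $h_T=h_{T\setminus\{a\}}$ under $\GG-\ell$. Say that $\ell$ is exposed once both $T$ and $T\setminus\{a\}$ have occurred for some such $T$.

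Choose one $\epsilon$ for which Lemma~\ref{lem:realize} holds for $\GG$ and all $\GG-\ell$. For each of these graphs, draw the entries of its cluster tables independently and uniformly from $[-\epsilon,\epsilon]$. With probability one the tables come from a faithful parameterization, so the learner succeeds with probability at least $2/3$.

Under $\GG$, each new trace has a fresh independent uniform table, and a repeated trace has its earlier table. The same is true under $\GG-\ell$ until $\ell$ is exposed. This proves (P1).

For (P2) in the clique, exposing $a\lr b$ requires the trace $\{a,b\}$, and each free set has at most one trace of size two. In the star, exposing $a\lr y$ requires two performed free sets that differ exactly in $a$. Choose one such pair as an edge for each exposed latent. These edges form a forest, because a cycle would have to change each coordinate an even number of times. So (P2) holds in both cases.

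Averaged over the tables, the learner thus performs at least $\frac13\binom{\tau+2}2$ interventions on the first graph and at least $\frac13(n-1)$ on the second. In each case some faithful parameterization attains at least the average.
\end{proof}

\end{document}
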